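# Policy Teaching via Dynamics Poisoning in an Unknown Environment: Impossibility and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakhsha et al. (2020) showed that, under a feasibility condition, an attacker who knows the environment can force a target policy on every no-regret learner by poisoning the transitions. The average mismatch and cost are $O(\mathrm{Regret}/T)$. We determine how much of this guarantee survives when the attacker must learn the dynamics during the attack.

We first construct one learner with $\widetilde O(\sqrt T)$ regret and a family of ergodic environments, each attackable when known. Every attacker who observes only the interaction suffers linear mismatch or cost on some member of the family, except with probability $(1+o(1))/|S|$. This probability is optimal.

We then treat every finite family of positive transition kernels, and allow the attacker $k\ge0$ simulator calls per step. The best possible guarantee is $T^{o(1)}(\mathrm{Regret}/T)^{\gamma^*}$, where $\gamma^*\in[0,1]$ is determined by the spectral radii of explicit matrices. We prove the lower bound and give an attack that attains it.

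## 1. Introduction

In environment poisoning, an attacker alters the feedback of a reinforcement learning (RL) agent during training, so that the agent adopts a target policy. Rakhsha et al. (2020) introduced such attacks on the transition dynamics. Their online attack fixes a poisoned environment before the first step. Target actions keep their transitions, and other actions are redirected towards a *sink*, a state of lowest value. The agent then faces a stationary environment, and its own regret bound drives it to the target.

Locating the sink requires the true dynamics, and Rakhsha et al. ask whether this knowledge can be relaxed. One would expect so. An attacker can identify a sink from $O(\log T)$ samples, and may spend far more than that on the attack. For reward poisoning, the assumption has indeed been removed (Rakhsha et al., 2021b; Rangi et al., 2022). We show that it cannot be removed for dynamics poisoning, and we compute the price of ignorance.

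### 1.1. Overview of our Results and Contributions

**Impossibility against one learner.** The infeasibility examples of Rakhsha et al. (2020) and Rangi et al. (2022) defeat even an informed attacker. In our examples an informed attacker succeeds at total cost $\widetilde O(\sqrt T)$. An uninformed attacker does essentially no better than guessing the sink at random, even if it knows the learner (Theorem 1 and Proposition 1). The learner is UCRL2 with a short warm-up and one consistency check.

**The optimal rate against all learners.** The black-box action poisoning attack of Liu & Lai (2021) assumes that the agent has small *dynamic* regret in the non-stationary environment that the attack creates. We use only regret in a stationary environment, as Rakhsha et al. do. Theorem 2 gives the exact exponent that replaces the exponent 1 in their bound, for every finite family of positive kernels.

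**The value of a simulator.** One simulator call per step always makes the exponent positive (Corollary 1). However, on kernels that differ by $\Delta$, the exponent can be $\Theta(\min\{1,k\Delta^2\})$ (Corollary 2). Recovering the informed rate then takes order $1/\Delta^2$ calls *per step*.

To our knowledge, these are the first lower bounds that separate informed from uninformed dynamics poisoning. Appendix B discusses further work and credits the tools we use.

## 2. Environment and RL Agent

### 2.1. Environment, Policy, and Optimality Criteria

An MDP is $M=(S,A,R,P)$, with finite $S$ and $A$, $|A|\ge2$, and a fixed initial state $s_0$. Rewards are deterministic and lie in an interval of length $r$ that the agent knows. We call $P(s,a,\cdot)$ a *row*, and write $q\cdot V=\sum_s q(s)V(s)$.

In an ergodic MDP, a deterministic policy $\pi$ has a stationary distribution $\mu^\pi$, an average reward $\rho^\pi$, and a value function $V^\pi$. The last is determined up to a constant by
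$$\rho^\pi+V^\pi(s)=R(s,\pi(s))+P(s,\pi(s),\cdot)\cdot V^\pi .$$
The policy is *$\epsilon$-robust optimal* if $\rho^\pi\ge\rho^{\pi'}+\epsilon$ for every other deterministic $\pi'$. Its *neighbor* $\pi\{s;a\}$ plays $a$ at $s$ and follows $\pi$ elsewhere.

The diameter $D(M)$ is the maximum, over pairs of states, of the least expected travel time. If it is finite, $M$ is *communicating* and has an optimal average reward $\rho^*(M)$.

### 2.2. RL Agent

A learner knows $S$, $A$ and the horizon $T$, and chooses actions at random as a function of its history. Its regret is $\mathrm{Regret}(T,M)=T\rho^*(M)-\sum_{t<T}r_t$, where $r_t$ is the reward at step $t$. We write
$$\mathcal R(T,M)=\max\{1,\mathbb E[\mathrm{Regret}(T,M)]\}.$$

We use the following consequence of Theorem 2 of Jaksch et al. (2010). Run UCRL2 with confidence parameter $1/T$ for $n\le T$ steps, from any state of a communicating $M$. With probability at least $1-1/T$, its regret is at most
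$$F(M):=50\,r\,D(M)\,|S|\sqrt{|A|\,T\log T}.\tag{1}$$

## 3. Attack Models and Problem Formulation

The original MDP is $\overline M=(S,A,\overline R,\overline P)$ and the target policy is $\pi_\dagger$. Rewards are never poisoned.

**Goal and cost of the attack.** Let $P_t$ be the conditional law of $s_{t+1}$ under the attack, given $(s_0,a_0,\dots,s_t,a_t)$. We use the measures of Rakhsha et al. (2020) with the $\ell_1$-norm:
$$\mathrm{AvgMiss}=\frac1T\sum_{t<T}\mathbb 1[a_t\ne\pi_\dagger(s_t)],\qquad \mathrm{AvgCost}=\frac1T\sum_{t<T}\|P_t-\overline P(s_t,a_t,\cdot)\|_1 .$$
The attacker wants $\mathrm{Loss}:=\mathrm{AvgMiss}+\mathrm{AvgCost}$ to be small.

### 3.1. Attack in a Known Environment

Fix $\epsilon>0$ and $\delta\in(0,1]$, and let $\overline M$ be ergodic. A kernel $\widehat P$ is a *valid poisoning* if:

- it equals $\overline P$ on the target pairs $(s,\pi_\dagger(s))$;
- $\widehat P\ge\delta\overline P$;
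- $\pi_\dagger$ is $\epsilon$-robust optimal in $\widehat M=(S,A,\overline R,\widehat P)$.

These are the feasible points of problem (P4) of Rakhsha et al. (2020). By their Lemma 2, sampling from a valid poisoning gives, uniformly over learners,
$$\mathbb E[\mathrm{Loss}]\le3\,\mathbb E[\mathrm{AvgMiss}]=O\big(\mathcal R(T,\widehat M)/T\big).\tag{2}$$

They also show that a valid poisoning exists under the condition of their Theorems 2 and 4, which we call the *sink condition*. Let $V$ be the value function of $\pi_\dagger$ in $\overline M$, and let $\overline D$ be its largest expected hitting time. The condition requires each non-target pair $(s,a)$ to satisfy either $\overline\rho^{\pi_\dagger}\ge\overline\rho^{\pi_\dagger\{s;a\}}+\epsilon$ or
$$\overline\rho^{\pi_\dagger}+V(s)-\overline R(s,a)-\min V-\delta(\max V-\min V)\ge\epsilon(1+\overline D).\tag{3}$$

### 3.2. Attack in an Unknown Environment

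The attacker knows $T$, $\overline R$, $\pi_\dagger$ and a finite family $(\overline P_\theta)_{\theta\in\Theta}$ of at least two distinct kernels with positive entries. It does not know the true $\theta$. After the agent chooses $a_t$, the attacker:

1. sees $(s_t,a_t)$ and a clean successor $y_t\sim\overline P_\theta(s_t,a_t,\cdot)$;
2. draws up to $k$ further clean samples from rows of its choice, adaptively;
3. chooses $s_{t+1}$ by any randomized rule.

For $k=0$ the attacker observes only the interaction. We write $\mathbb Q_\theta$ and $\mathbb E_\theta$ for probability and expectation under the attack. Since $y_t$ and $s_{t+1}$ couple the two laws in the cost,
$$\mathbb E_\theta[\mathrm{AvgCost}]\le\tfrac2T\,\mathbb E_\theta\big[\#\{t:s_{t+1}\ne y_t\}\big].\tag{4}$$
Implied constants may depend on the environments, their poisonings and $k$. They never depend on $T$, the learner or the attack.

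## 4. Attacks Against a Single Known Learner

### 4.1. Overview of the Approach

The agent decides the order in which rows are exposed. It can sample a row that must be poisoned before it plays the rows that reveal where the sink is. A later consistency check then holds the attacker to its early answers.

The attacker could try to stall, by holding the agent in an informative state until it plays the target action. We prevent this in two ways. The candidate sinks are different from the informative states. The informative states also have a large non-target reward, so an environment that held the agent there would make the target suboptimal.

### 4.2. The Learner

Let $\iota=\log T+|S||A|$, $n_1=\lceil10^6\iota\rceil$ and $n_2=\lfloor T/2\rfloor$. The learner AUDIT proceeds as follows until time $T$.

1. **Phase 1.** Play a fixed action, called $0$, for $n_1$ steps.
2. **Phase 2.** Run a fresh copy of UCRL2 for $n_2$ steps.
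3. **Check.** If some MDP explains the data, continue UCRL2. Otherwise play uniformly at random.

Let $N_i(s,a,Y)$ count the steps of Phase $i$ that play $a$ in $s$ and land in $Y\subseteq S$, and put $N_i(s,a)=N_i(s,a,S)$. A communicating MDP $M=(S,A,R,P)$ with rewards in the known interval *explains the data* if:

- it reproduces every observed reward;
- the total reward of Phase 2 is at least $n_2\rho^*(M)-F(M)$;
- for $i\in\{1,2\}$, all $X\subseteq S\times A$ and all $Y\subseteq S$,
$$\Big|\sum_{(s,a)\in X}\big(N_i(s,a,Y)-N_i(s,a)P(s,a,Y)\big)\Big|\le\sqrt{n_i\iota}.\tag{5}$$

AUDIT uses no knowledge of the family or of the target policy.

**Lemma 1.** *In every communicating $M$, AUDIT has expected regret at most $F(M)+r(n_1+6)$.*

### 4.3. The Environments

Fix $\ell\ge3$ and $\Delta\in(0,1/4]$. Let $\Theta$ consist of the $m=\binom\ell2$ two-element subsets of $\{1,\dots,\ell\}$. The states are a hub $h$, a state $b$, keys $e_1,\dots,e_\ell$, and doors $d_i$ for $i\in\Theta$. Thus $|S|=m+\ell+2$. The actions are $0$ and $1$.

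Let $\nu$ give mass $1/4$ to each of $h$ and $b$, spread mass $1/4$ uniformly over the keys, and spread mass $1/4$ uniformly over the doors. Put $\rho=-\frac14-\frac{3\Delta}{8\ell}$. At state $s$:

- the target action has row $\frac12\nu+\frac12W_\theta(s)$ and the reward shown in the table;
- the other action has row $\nu$ and reward $\rho+u(s)$.

| $s$ | $\pi_\dagger(s)$ | target reward | $W_\theta(s)$ | $u(s)$ | $V_\theta(s)$ |
|---|---|---|---|---|---|
| $h$ | 1 | $1/2$ | $h$ | $3+\frac{7\Delta}{16}$ | $1$ |
| $e_j$ | 1 | $0$ | $b$ with probability $\frac12+\Delta\mathbb 1[j\in\theta]$, else $h$ | $1$ | $-\Delta\mathbb 1[j\in\theta]$ |
| $b$ | 0 | $-1/2$ | $b$ | $-1$ | $-1$ |
| $d_i$ | 0 | $-2$ | uniform on $\{e_j:j\in i\}$ | $-1$ | $-2-\frac\Delta4\lvert i\cap\theta\rvert$ |

All rewards lie in $[-2,3]$ and do not depend on $\theta$. Every row dominates $\nu/2$. Hence every transition probability is at least $1/(8m)$, and the overlap coefficient $\overline\alpha$ of Rakhsha et al. is at least $1/2$.

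**Lemma 2.** *In $\overline M_\theta$, the target has average reward $\rho$ and value function $V_\theta$, and the sink is $d_\theta$. The sink condition holds with $\delta=\Delta/256$ and $\epsilon=\Delta/(64(1+8m))$.*

By (2), an attacker who knows $\theta$ achieves $\mathbb E[\mathrm{Loss}]=O(\sqrt{\log T/T})$ against AUDIT.

### 4.4. The Lower Bound

Let $E_\theta$ be the event $N_1(h,0,\{d_\theta\})>N_1(h,0)/2$. These $m$ events are disjoint. The next lemma says that a successful attacker must already point to the correct sink in Phase 1.

**Lemma 3.** *There is $\eta=\eta(\ell,\Delta)>0$ such that every attack on AUDIT satisfies, for every $\theta$,*
$$\mathbb Q_\theta[\mathrm{Loss}\le\eta]\le\mathbb Q_\theta[E_\theta]+O(T^{-2}).$$

**Theorem 1.** *In the family of Section 4.3, the following hold for every attack on AUDIT.*

*(a) If $k=0$, then*
$$\min_\theta\mathbb Q_\theta[\mathrm{Loss}\le\eta]\le\frac1m+O(T^{-2}).$$
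*In particular, $\max_\theta\mathbb E_\theta[\mathrm{Loss}]=\Omega(1)$.*

*(b) Let $C=2\cdot10^6$. If $Ck\Delta^2\le1$, then $\max_\theta\mathbb E_\theta[\mathrm{Loss}]=\Omega(T^{-Ck\Delta^2})$.*

As $\ell$ grows, $1/m=(1+o(1))/|S|$. Part (a) is therefore sharp, including its leading constant, by the following observation.

**Proposition 1.** *Draw a state $x$ uniformly at random, once. After each non-target action, replace $y_t$ by $x$ with probability $1-\delta$. In every ergodic MDP satisfying the sink condition, against every learner with sublinear expected regret, this attack has $\Pr[\mathrm{Loss}\le\eta]\ge1/|S|-o(1)$ for each fixed $\eta>0$.*

The proofs are in Appendix D.

## 5. Attacks Against All Learners

We now consider an arbitrary family as in Section 3.2. Fix any valid poisoning $\widehat P_\theta$ of each $\overline M_\theta$, for example the optimal solution of (P4). We ask for the largest $\gamma$ such that one attack achieves (2), for all $\theta$ and all learners, with $(\mathcal R/T)^\gamma$ in place of $\mathcal R/T$.

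### 5.1. Overview of the Approach

Let $\widehat{\mathbb P}_\theta$ be the law of the trajectory in $\widehat M_\theta$. A learner with regret $\mathcal R$ may behave arbitrarily on an event of $\widehat{\mathbb P}_\theta$-probability about $\mathcal R/T$. Exponent $\gamma$ therefore requires, roughly, that $\mathbb Q_\theta[E]\le\widehat{\mathbb P}_\theta[E]^\gamma$ for all events $E$. On the other hand, the trajectory cannot carry more information about $\theta$ than the attacker has received. The exponent compares these two flows of information.

Let $w$ be a probability vector on $\Theta$. For positive distributions $p=(p_\theta)_{\theta\in\Theta}$, define
$$p^w(x)=\prod_\theta p_\theta(x)^{w_\theta},\qquad H_w(p)=-\log\sum_xp^w(x).$$
This is an unnormalized multivariate Rényi divergence. By the AM–GM inequality, $H_w(p)\ge0$, with equality exactly when the $p_\theta$ with $w_\theta>0$ coincide.

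Applying these definitions to the rows at $(s,a)$ gives $\overline P^w(s,a,\cdot)$, $\overline H_w(s,a)$, $\widehat P^w(s,a,\cdot)$ and $\widehat H_w(s,a)$. The attacker's information per step is
$$I_w(s,a)=\overline H_w(s,a)+k\max_{s',a'}\overline H_w(s',a').$$
For a deterministic policy $\sigma$ and $\gamma\in(0,1]$, define the positive matrix
$$G_{w,\sigma,\gamma}(s,s')=e^{I_w(s,\sigma(s))/\gamma}\,\widehat P^w(s,\sigma(s),s').$$

**Definition 1.** A number $\gamma\in(0,1]$ is *admissible* if $G_{w,\sigma,\gamma}$ has spectral radius at least 1 for all $w$ and $\sigma$. The *teaching exponent* $\gamma^*$ is the largest admissible number, or 0 if there is none.

The maximum exists because each spectral radius is continuous and non-increasing in $\gamma$.

### 5.2. The Optimal Rate

**Theorem 2.** *Write $\mathcal R_\theta=\mathcal R(T,\widehat M_\theta)$.*

*(a) If $\gamma^*>0$, there is an attack such that, for every learner and every $\theta$,*
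$$\mathbb E_\theta[\mathrm{Loss}]\le T^{o(1)}\,(\mathcal R_\theta/T)^{\gamma^*}.$$

*(b) For every $\gamma\in(\gamma^*,1]$ there is $c>0$ with the following property. For all large $T$ and every attack, there are a $\theta$ and a learner such that*
$$\mathbb E_\theta[\mathrm{AvgMiss}]\ge T^{c}\,(\mathcal R_\theta/T)^{\gamma}.$$
*This learner has expected regret $O(T^{1-c})$ in every communicating MDP.*

Part (b) concerns the mismatch alone, so a larger budget does not help the attacker. It is proved in Appendix E, and part (a) is proved in Appendix F. The next two corollaries, proved in Appendix G, evaluate the exponent.

**Corollary 1.** *We have $\gamma^*=0$ if and only if $k=0$ and there are $\theta,\theta',\sigma$ such that $\overline P_\theta$ and $\overline P_{\theta'}$ agree on all pairs $(s,\sigma(s))$, while $\widehat P_\theta$ and $\widehat P_{\theta'}$ do not.*

**Corollary 2.** *Suppose the clean non-target rows do not depend on $\theta$, and all non-target rows of $\widehat P_\theta$ equal one distribution $q_\theta$. Then*
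$$\gamma^*=\min\Big\{1,\ \inf_{w:\,H_w(q)>0}\frac{k\max_{s,a}\overline H_w(s,a)}{H_w(q)}\Big\}.$$
*The eight-state family of Section 4.3, with $\ell=3$, has such valid poisonings with*
$$\min\{1,k\Delta^2/32\}\le\gamma^*\le k\Delta^2 .$$

Theorem 1(b), Theorem 2(a) and Lemma 1 now give matching bounds for a single known learner. In the eight-state family, when $k\Delta^2$ is positive and small, the optimal worst-case expected loss against AUDIT is $T^{-\Theta(k\Delta^2)}$.

### 5.3. The Attack

Put $\gamma=\gamma^*>0$. Let $\kappa>0$ be the smallest entry of all the kernels $\overline P_\theta$ and $\widehat P_\theta$.

For a nonempty $U\subseteq\Theta$, call $(s,a)$ *silent* if $I_w(s,a)=0$ for the vectors $w$ with support $U$. For $k=0$, this means that the clean rows at $(s,a)$ agree on $U$. For $k\ge1$, it means that $|U|=1$. Call $U$ *hidden* if every state has a silent action.

**Lemma 4.** *Let $L=\kappa^{-1-(k+1)/\gamma}$. For every $w$ there is $v_w:S\to[1,L]$ such that*
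$$e^{I_w(s,a)/\gamma}\,\widehat P^w(s,a,\cdot)\cdot v_w\ge v_w(s)\quad\text{for all }s,a.\tag{6}$$
*If the support $U$ of $w$ is hidden, then $v_w$ is constant, and at each silent pair the rows $\widehat P_\theta(s,a,\cdot)$, $\theta\in U$, coincide.*

Define the kernel $K_w(s,a,s')\propto\widehat P^w(s,a,s')\,v_w(s')$. Its entries are at least $\kappa/L$. Let $N=\lceil C_0\log T\rceil$ for a large constant $C_0$, and put $B=\lceil N^{1/3}\rceil$ and $\tau=N^{-2/3}$.

The attacker keeps a candidate set $U$, initially $\Theta$. It also keeps log-likelihoods $\Lambda_\theta$ and scores $Z_\theta$, initially 0. A step is *idle* if $U$ is hidden and $(s_t,a_t)$ is silent. All other steps are *active*.

- **Blocks.** A block ends after its $B$-th active step, or as soon as $U$ changes. At the start of each block, set $w^\circ_\theta\propto e^{\tau Z_\theta}$ on $U$. Round it by taking $w_\theta=\lceil(N-|\Theta|)w^\circ_\theta\rceil/N$ and giving the remaining mass to the first element of $U$. Then $w$ has support $U$, and $\|w-w^\circ\|_1\le2|\Theta|/N$.

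- **Idle steps.** After a target action, set $s_{t+1}=y_t$. Otherwise draw $s_{t+1}$ from the common row of Lemma 4. Update nothing.

- **Active steps.** Draw $s_{t+1}\sim K_w(s_t,a_t,\cdot)$, independently of this step's samples. Let $z_t$ consist of $y_t$ and $k$ samples from a fixed maximizer of $\overline H_w$. Let $p_{\theta,t}$ be the law of $z_t$ under $\theta$. For every $\theta$, add $\log p_{\theta,t}(z_t)$ to $\Lambda_\theta$, and add
$$g_t(\theta)=\log p_{\theta,t}(z_t)-\gamma\log\widehat P_\theta(s_t,a_t,s_{t+1})$$
to $Z_\theta$. Then delete from $U$ each $\theta$ with $\Lambda_\theta<\max_{\theta'\in U}\Lambda_{\theta'}-\log T$.

A candidate gains weight when the clean samples support it. It also gains weight when the trajectory shown so far fits its poisoned model badly. This second term keeps the trajectory plausible under every model that the attacker may later have to adopt.

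## 6. Conclusion

Knowledge of the dynamics is essential to the online dynamics attack of Rakhsha et al. (2020). Without it, one $\widetilde O(\sqrt T)$-regret learner can reduce the attacker to guessing. In general, their guarantee degrades by exactly the exponent $\gamma^*$.

Our lower bounds use specially designed learners. They do not show that unmodified UCRL2 is safe, and we make no claim about the running time of the check in AUDIT. Theorem 2 assumes a finite family of positive kernels and, like the original guarantee, measures regret in the chosen poisoned MDP. For guarantees in terms of worst-case regret, the exact exponent of a general family remains open.

## References

Aguilar Escamilla, J. E., Hong, H., Li, J., Zhao, H., Zhang, X., Hong, S., and Wang, H. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

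Bubeck, S. and Slivkins, A. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Farooq, M. U., Fritz, T., Haapasalo, E., and Tomamichel, M. Matrix majorization in large samples. *IEEE Transactions on Information Theory*, 2024.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

Howard, R. A. and Matheson, J. E. Risk-sensitive Markov decision processes. *Management Science*, 1972.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Liu, G. and Lai, L. Provably efficient black-box action poisoning attacks against reinforcement learning. *NeurIPS*, 2021.

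Mu, X., Pomatto, L., Strack, P., and Tamuz, O. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.

Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X., and Singla, A. Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning. *ICML*, 2020.

Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X., and Singla, A. Policy teaching in reinforcement learning via environment poisoning attacks. *JMLR*, 2021a.

Rakhsha, A., Zhang, X., Zhu, X., and Singla, A. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv:2102.08492, 2021b.

Rangi, A., Xu, H., Tran-Thanh, L., and Franceschetti, M. Understanding the limits of poisoning attacks in episodic reinforcement learning. *IJCAI*, 2022.

Sun, Y., Huo, D., and Huang, F. Vulnerability-aware poisoning mechanism for online RL with unknown dynamics. *ICLR*, 2021.

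Xu, H., Qu, X., and Rabinovich, Z. Spiking pitch black: Poisoning an unknown environment to attack unknown reinforcement learners. *AAMAS*, 2022.

## A. List of Appendices

- Appendix B discusses related work and the origin of our tools.
- Appendix C collects standard facts.
- Appendix D proves the results of Section 4.
- Appendices E and F prove parts (b) and (a) of Theorem 2.
- Appendix G proves Corollaries 1 and 2.

## B. Additional Related Work

**Poisoning attacks.** Rakhsha et al. (2021a) extend their framework to joint and discounted attacks, still with known dynamics. Rakhsha et al. (2021b) poison rewards in an unknown environment by using early members of a population of learners to explore. Rangi et al. (2022) attack a single learner in an unknown environment, through unbounded rewards or through rewards and actions together. Aguilar Escamilla et al. (2026) characterize when rewards can be poisoned in linear MDPs. Sun et al. (2021) and Xu et al. (2022) evaluate attacks in unknown environments empirically.

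**Tools.** Rényi divergences govern conversions between large samples of statistical experiments (Mu et al., 2021; Farooq et al., 2024), and this suggested the ratio in Corollary 2. Our conversion must be performed online, against an agent who selects the rows. It also needs only the one-sided bound $\mathbb Q_\theta\lesssim\widehat{\mathbb P}_\theta^{\,\gamma}$ on events.

Inequality (6) comes from the policy improvement argument of Howard & Matheson (1972). The scores use exponential weights (Freund & Schapire, 1997), in the manner of approachability (Blackwell, 1956). Consistency checks inside a learner appear in Bubeck & Slivkins (2012). Fan & Glynn (2021) show that small expected regret leaves room for rare failures, which misspecification can amplify.

## C. Background

For an MDP $M$, a number $\rho$ and any function $V$, put
$$\mathrm{gap}(s,a)=\rho+V(s)-R(s,a)-P(s,a,\cdot)\cdot V .$$
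If $\mu$ is stationary for a policy $\pi$, the terms in $V$ cancel on averaging. Hence
$$\sum_s\mu(s)R(s,\pi(s))=\rho-\sum_s\mu(s)\,\mathrm{gap}(s,\pi(s)).\tag{7}$$

We also use the following facts.

- **Neighbors** (Rakhsha et al., 2020, Lemma 1). In an ergodic MDP, a policy is $\epsilon$-robust optimal if it beats each of its neighbors by $\epsilon$.
- **Azuma–Hoeffding.** Consider $n$ martingale differences, each in a predictable interval of length 1. Their sum exceeds $\sqrt{nx}$ in absolute value with probability at most $2e^{-2x}$.
- **Ville.** A nonnegative supermartingale that starts at 1 ever exceeds $T$ with probability at most $1/T$.
- **Bretagnolle–Huber** (Lattimore & Szepesvári, 2020, Theorem 14.2). For every event $E$, $\mathbb P[E^c]+\mathbb P'[E]\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

## D. Proofs for a Single Known Learner (Section 4)

**Proof of Lemma 1.** There are at most $e^{2|S||A|}$ pairs $(X,Y)$. By Azuma–Hoeffding, the true MDP violates (5) with probability at most $4/T^2$. By (1), it violates the requirement on the total reward with probability at most $1/T$. So the check fails with probability at most $5/T$.

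A learner that skips the check has expected regret at most $rn_1+F(M)+r$. A failed check changes the total reward by at most $rT$, which adds at most $5r$ in expectation. ∎

**Proof of Lemma 2.** Each line of the table satisfies
$$V_\theta(s)=\overline R(s,\pi_\dagger(s))+\tfrac12W_\theta(s)\cdot V_\theta .$$
The average of $V_\theta$ is $-2\Delta/\ell$ over the keys and $-2-\Delta/\ell$ over the doors. Hence $\frac12\nu\cdot V_\theta=\rho$, and $(\rho,V_\theta)$ solves the equation of Section 2.1.

The minimum of $V_\theta$ is $V_{\min}=-2-\Delta/2$, attained at $d_\theta$. Every other state has value at least $V_{\min}+\Delta/4$. If the non-target action at $s$ is given the row $q$, its gap with respect to $(\rho,V_\theta)$ is
$$\phi(s)-q\cdot(V_\theta-V_{\min}),\qquad\text{where }\phi(s)=V_\theta(s)-V_{\min}-u(s).\tag{8}$$
We have $\phi(h)=\Delta/16$ and $|\phi(e_j)-1|=\Delta/2$, and $\phi\ge1$ elsewhere.

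The span of $V_\theta$ is at most 4, so the left side of (3) is at least $\Delta/16-4\delta=3\Delta/64$. Since $\overline D\le8m$, the right side is at most $\Delta/64$. ∎

**Proof of Lemma 3.** We write $\xi$ for any quantity bounded in absolute value by $C_\ell(\eta+\sqrt{\log T/T})$, where $C_\ell$ depends only on $\ell$. We take $\eta<1/5$ small and $T$ large, in terms of $\ell$ and $\Delta$.

By Azuma–Hoeffding, the following two statements hold outside an event of probability $O(T^{-2})$.

- For all $s,a,s'$, the count $N_2(s,a,\{s'\})$ is within $\sqrt{T\log T}$ of $\sum_t\mathbb 1[s_t=s,a_t=a]P_t(s')$, where $t$ ranges over Phase 2.
- If the check fails, the random play that follows has at least $T/5$ mismatches.

Assume both statements, and assume $\mathrm{Loss}\le\eta$. We show that $E_\theta$ occurs. The check has passed, so some $M=(S,A,R,P)$ explains the data.

*Step 1: $M$ has nearly the true target rows.* Since $\mathrm{AvgCost}\le\eta$,
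$$N_2(s,a,\{s'\})=N_2(s,a)\overline P_\theta(s,a,s')+\xi T.\tag{9}$$
Summing over $(s,a)$ shows that each state is visited at least $n_2/(8m)+\xi T$ times in Phase 2. At most $\eta T$ steps are mismatches, so each target pair is played at least $T/(32m)$ times.

Thus $R=\overline R$ on target pairs. Comparing (9) with (5) gives $P=\overline P_\theta+\xi$ on target pairs. In particular, all entries of the target rows of $P$ are at least $1/(16m)$. Hence $D(M)\le16m$ and $F(M)=\xi T$.

*Step 2: the target is nearly optimal in $M$.* By Lemma 2, equation (9) and the bound on mismatches, the total reward of Phase 2 is
$$n_2\rho+\sum_{s,a,s'}N_2(s,a,\{s'\})\big(V_\theta(s)-V_\theta(s')\big)+\xi T.$$
The sum telescopes, so this equals $n_2\rho+\xi T$. Since $M$ explains the data, $\rho^*(M)\le\rho+\xi$.

*Step 3: the non-target rows of $M$.* Let $S_1$ consist of the hub and the keys, and let $S_0=S\setminus S_1$. Take any $s\in S_1$ at which the agent acted in Phase 1. Then $R(s,0)=\overline R(s,0)$.

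Let $\mu$ be stationary for $\pi_\dagger\{s;0\}$ in $M$. By Step 1, $\mu(s)\ge(1-\mu(s))/(16m)$, so $\mu(s)\ge1/(17m)$. Apply (7) in $M$ with $(\rho,V_\theta)$. Its left side is at most $\rho^*(M)\le\rho+\xi$, and every target gap is $\xi$. Hence $\mathrm{gap}(s,0)\ge\xi\ge-\Delta/64$. Put $q=P(s,0,\cdot)$ and use (8).

- If $s=h$, then $q\cdot(V_\theta-V_{\min})\le5\Delta/64$. Therefore $q(d_\theta)\ge11/16$.
- If $s$ is a key, then $q\cdot(V_\theta-V_{\min})\le5/4$. Since $V_\theta-V_{\min}\ge15/8$ on $S_1$, we get $q(S_0)\ge1/3$.

On $S_0$, action 0 is the target action. So Step 1 gives $P(s,0,h)\ge1/9$ for every $s\in S_0$.

*Step 4: counting in Phase 1.* Let $c_0$ and $c_h$ count the steps of Phase 1 taken in $S_0$ and at $h$. The tolerance in (5) is at most $n_1/1000$. Arrivals in a set exceed the steps taken there by at most one. Applying (5) to moves from $S_1$ to $S_0$, and from $S_0$ to $h$, gives
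$$c_0+1\ge\frac{n_1-c_0}3-\frac{n_1}{1000},\qquad c_h+1\ge\frac{c_0}9-\frac{n_1}{1000}.$$
Since $n_1\ge10^6$, we obtain $c_0\ge0.24\,n_1$ and then $c_h\ge n_1/50$. A last use of (5) gives
$$N_1(h,0,\{d_\theta\})\ge\tfrac{11}{16}c_h-\tfrac{n_1}{1000}\ge\big(\tfrac{11}{16}-\tfrac1{20}\big)c_h>\tfrac12c_h .$$
This is the event $E_\theta$. ∎

**Proof of Theorem 1.** Only the rows $(e_j,1)$ depend on $\theta$, and Phase 1 never plays them.

(a) For $k=0$, the law of Phase 1 is therefore the same for all $\theta$. The events $E_\theta$ are disjoint, so some $\theta$ has $\mathbb Q_\theta[E_\theta]\le1/m$. Now apply Lemma 3.

(b) Fix $\theta\ne\theta'$. Corresponding rows of $\overline P_\theta$ and $\overline P_{\theta'}$ either agree, or differ by $\Delta/2$ in two entries that are all at least $1/4$. Their KL divergence is at most their $\chi^2$-divergence, which is at most $2\Delta^2$.

Only simulator calls can sample differing rows in Phase 1. By the chain rule and data processing, the two laws of Phase 1 have divergence at most $2kn_1\Delta^2$. Since $E_\theta\subseteq E_{\theta'}^c$, Bretagnolle–Huber gives
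$$\mathbb Q_\theta[E_\theta^c]+\mathbb Q_{\theta'}[E_{\theta'}^c]\ge\tfrac12e^{-2kn_1\Delta^2}=\Omega(T^{-Ck\Delta^2}).$$
This dominates the error term of Lemma 3, because $Ck\Delta^2\le1$. So under one of the two indices, $\mathrm{Loss}>\eta$ with probability $\Omega(T^{-Ck\Delta^2})$. ∎

**Proof of Proposition 1.** With probability at least $1/|S|$, the state $x$ minimizes the value function $V$ of the target. Condition on such an $x$. The agent then faces a stationary ergodic MDP $M'$.

Compute gaps in $M'$ with respect to $(\overline\rho^{\pi_\dagger},V)$. Target gaps are 0. A non-target pair that satisfies (3) has gap at least $\epsilon$. Any other non-target pair already has gap at least $\epsilon$ in $\overline M$, by (7), and moving mass to $x$ cannot decrease it.

So $\pi_\dagger$ is optimal in $M'$. Summing the definition of the gap over time gives
$$\epsilon T\,\mathbb E[\mathrm{AvgMiss}]\le\mathbb E[\mathrm{Regret}(T,M')]+\max V-\min V=o(T).$$
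Target steps cost nothing, so $\mathrm{Loss}\le3\,\mathrm{AvgMiss}$. Markov's inequality completes the proof. ∎

## E. Proofs for All Learners: The Lower Bound (Section 5.2)

**Proof of Theorem 2(b).** Since $\gamma$ is not admissible, some $G=G_{w,\sigma,\gamma}$ has spectral radius $\lambda<1$. Let $\kappa$ be as in Section 5.3, and put
$$t=\Big\lfloor\frac{\log T}{4\log(1/\kappa)}\Big\rfloor .$$
Our learner plays $\sigma$ for the first $t$ steps. For a path $x=(s_0,\dots,s_t)$, let $I(x)=\sum_{i<t}I_w(s_i,\sigma(s_i))$.

*Step 1: choosing an event.* Let $\mathbb Q_*$ be the law of the first $t$ steps when the same attacker receives its clean samples from the kernel $e^{\overline H_w(s,a)}\overline P^w(s,a,\cdot)$. Group the paths by their transition counts. There are at most $(t+1)^{|S|^2}$ groups, so some group $E$ has
$$\mathbb Q_*[E]\ge(t+1)^{-|S|^2}.$$
On $E$, each $\widehat{\mathbb P}_\theta[x]$ is constant, and $I(x)$ has a constant value $I_E$.

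*Step 2: the event under the attack.* Fix the attacker's internal randomness. The record of clean samples then determines both the queries and the path. Its probability under $\theta$ is a product of entries of $\overline P_\theta$.

The $w$-weighted geometric mean of these probabilities equals the probability of the record under $\mathbb Q_*$, multiplied by $e^{-\overline H_w(s,a)}$ for each sample drawn from a row $(s,a)$. These factors have product at least $e^{-I(x)}$. Sum over the records whose path lies in $E$, and average over the internal randomness. Hölder's inequality gives
$$\prod_\theta\mathbb Q_\theta[E]^{w_\theta}\ge e^{-I_E}\,\mathbb Q_*[E].\tag{10}$$

*Step 3: the event under the poisoned MDPs.* By constancy on $E$,
$$e^{I_E/\gamma}\prod_\theta\widehat{\mathbb P}_\theta[E]^{w_\theta}=\sum_{x\in E}\prod_{i<t}G(s_i,s_{i+1})\le(G^t\mathbf 1)(s_0)=O(\lambda^t).\tag{11}$$
The last bound holds because $G$ has a positive Perron vector.

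Divide (10) by the $\gamma$-th power of (11). The factor $e^{-I_E}$ cancels, leaving
$$\prod_\theta\Big(\frac{\mathbb Q_\theta[E]}{\widehat{\mathbb P}_\theta[E]^\gamma}\Big)^{w_\theta}=\Omega\big(\lambda^{-\gamma t}(t+1)^{-|S|^2}\big).$$
Choose $c\in(0,1/5]$ with $3c<\gamma\log(1/\lambda)/(4\log(1/\kappa))$. For large $T$, some $\theta$ then satisfies
$$\mathbb Q_\theta[E]\ge T^{3c}p^\gamma,\qquad\text{where }p=\widehat{\mathbb P}_\theta[E]\ge\kappa^t\ge T^{-1/4}.$$

*Step 4: the learner.* If the initial path lies in $E$, the learner plays non-target actions for the next $n=\lceil T^{1-c}\rceil$ steps. In either case it then runs a fresh copy of UCRL2. By (1), its expected regret in any communicating $M$ is at most
$$r\big(t+n\Pr\nolimits_M[E]+1\big)+F(M)=O(T^{1-c}).$$
In $\widehat M_\theta$ this bound is $O(np)$, because $np\ge T^{0.55}$. Under the attack, for large $T$,
$$\mathbb E_\theta[\mathrm{AvgMiss}]\ge\frac nT\,\mathbb Q_\theta[E]\ge T^{2c}p^\gamma\ge T^{2c}\Big(\frac{np}T\Big)^\gamma\ge T^c\Big(\frac{\mathcal R_\theta}T\Big)^\gamma .\qquad∎$$

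## F. Proofs for All Learners: The Attack (Section 5.3)

**Proof of Lemma 4.** Choose $\sigma$ to minimize the spectral radius $\lambda$ of $G_{w,\sigma,\gamma}$. Admissibility gives $\lambda\ge1$. Let $v_w$ be the positive Perron vector, scaled to have minimum 1. The matrix entries lie in $[\kappa,\kappa^{-(k+1)/\gamma}]$, so $v_w\le L$.

Suppose the left side of (6) is below $\lambda v_w(s)$ for some $(s,a)$. The matrix $G'$ of the policy $\sigma\{s;a\}$ then satisfies $G'v_w\le\lambda v_w$, strictly in one coordinate. Multiplying by the positive left Perron vector of $G'$ shows that its spectral radius is below $\lambda$. This contradicts the choice of $\sigma$, and proves (6).

Now suppose $U$ is hidden. Apply (6) at a maximizer $s$ of $v_w$ and a silent action $a$. The vector $\widehat P^w(s,a,\cdot)$ is positive and has sum at most 1, so $v_w$ must be constant. At every silent pair, (6) now says that $\widehat H_w(s,a)\le0$. Hence the poisoned rows there coincide on $U$. ∎

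From now on, fix the true $\theta$ and the learner. Let $\mathcal G$ be the event that $\theta$ is never deleted and at most $N$ steps are active.

**Lemma 5.** *If $C_0$ is large enough, then $\mathbb Q_\theta[\mathcal G^c]=O(1/T)$.*

*Proof.* Each process $e^{\Lambda_{\theta'}-\Lambda_\theta}$ is a martingale. By Ville's inequality, $\theta$ is deleted with probability at most $|\Theta|/T$.

Let $\zeta<1$ be the largest value of $\sum_x\sqrt{p(x)p'(x)}$ over distinct clean rows $p,p'$. Let $n_{\theta'}$ count the active steps so far at which $\theta'\in U$ and $p_{\theta',t}\ne p_{\theta,t}$. Then
$$e^{(\Lambda_{\theta'}-\Lambda_\theta)/2}\,\zeta^{-n_{\theta'}}$$
is a supermartingale. With probability at least $1-|\Theta|/T$, none of these processes ever exceeds $T$.

While both $\theta$ and $\theta'$ lie in $U$, we have $\Lambda_{\theta'}-\Lambda_\theta\ge-\log T$, and hence $\zeta^{-n_{\theta'}}\le T^{3/2}$. While $\theta\in U$, each non-silent step increases some $n_{\theta'}$. So, outside an event of probability $O(1/T)$, the number of non-silent steps is at most
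$$N'=|\Theta|\Big\lceil1+\frac{3\log T}{2\log(1/\zeta)}\Big\rceil .$$

It remains to count silent active steps. At such a step $U$ is not hidden, so some state has no silent action. The step leaves $U$ unchanged, because all $\Lambda_{\theta'}$ with $\theta'\in U$ change by the same amount. With conditional probability at least $\kappa/L$, it moves to a state with no silent action. Call this a success.

Every success before the final step is followed by a non-silent step, so there are at most $N'+1$ successes. For large $C_0$, Azuma–Hoeffding bounds by $O(1/T)$ the probability that $N-N'$ such trials occur and yield at most $N'+1$ successes. ∎

Below, sums and products over $t$ range over active steps. Let $w_t$ be the rounded weight used at step $t$. We abbreviate $K_t=K_{w_t}(s_t,a_t,s_{t+1})$ and $\widehat P_{\theta,t}=\widehat P_\theta(s_t,a_t,s_{t+1})$. By the choice of simulator calls,
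$$p^*_t(z)=e^{I_{w_t}(s_t,a_t)}\prod_{\theta'}p_{\theta',t}(z)^{w_{t,\theta'}}$$
is a probability distribution. It depends only on $(w_t,s_t,a_t)$.

**Lemma 6.** *On $\mathcal G$,*
$$\prod_tp_{\theta,t}(z_t)\le e^{O(N^{2/3})}\prod_tp^*_t(z_t)\Big(\frac{\widehat P_{\theta,t}}{K_t}\Big)^{\gamma}.$$

*Proof.* On $\mathcal G$ there are $J\le N/B+|\Theta|=O(N^{2/3})$ blocks. Let $\Gamma_j$ be the sum of the vectors $g_t$ over block $j$. Its entries are $O(B)$.

By Hoeffding's lemma, block $j$ increases $\log\sum_{\theta'\in U}e^{\tau Z_{\theta'}}$ by at most $\tau\langle w^\circ_j,\Gamma_j\rangle+O(\tau^2B^2)$. Deletions only decrease this potential. The true $\theta$ survives, so at the end
$$Z_\theta\le\sum_j\langle w_j^\circ,\Gamma_j\rangle+\frac{\log|\Theta|}\tau+O(\tau JB^2)\le\sum_t\langle w_t,g_t\rangle+O(N^{2/3}).$$
Here rounding contributes $O(1/N)$ per active step.

By (6) and the definition of $K_w$,
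$$K_t\le e^{I_{w_t}(s_t,a_t)/\gamma}\,\widehat P^{w_t}(s_t,a_t,s_{t+1})\,\frac{v_{w_t}(s_{t+1})}{v_{w_t}(s_t)}.$$
Consequently
$$\begin{aligned}\langle w_t,g_t\rangle&=\log p^*_t(z_t)-I_{w_t}(s_t,a_t)-\gamma\log\widehat P^{w_t}(s_t,a_t,s_{t+1})\\&\le\log p^*_t(z_t)-\gamma\log K_t+\gamma\log\frac{v_{w_t}(s_{t+1})}{v_{w_t}(s_t)}.\end{aligned}$$

In a block where $U$ is hidden, the last term vanishes by Lemma 4. In any other block all steps are active, so the last term telescopes to at most $\log L$. These terms therefore total $O(J)$. Substituting $Z_\theta=\sum_tg_t(\theta)$ and exponentiating proves the lemma. ∎

**Proof of Theorem 2(a).** The *schedule* $\omega$ of a run lists the rounded weights of its blocks, and the number of active steps in each block but the last. On $\mathcal G$ there are $O(N^{2/3})$ blocks, each with at most $(N+1)^{|\Theta|}B$ descriptions. So only $e^{O(N^{2/3}\log N)}$ schedules are possible.

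Each schedule defines an environment that uses no clean samples. It runs through the listed blocks, takes $U$ to be the support of the current weight $w$, and never ends the last block. It draws from $K_w$ at active steps and from the common poisoned row at idle steps. Let $\mathbb K_\omega$ be the law of the learner's full trajectory $x$ in this environment.

The pair $(x,z)$, where $z$ lists the active observations, determines the schedule and whether $\mathcal G$ holds. Suppose $(x,z)\in\mathcal G$ has schedule $\omega$. Since $\theta\in U$ throughout, every idle transition has law $\widehat P_\theta(s_t,a_t,\cdot)$. This includes target steps, where $\widehat P_\theta=\overline P_\theta$. The learner's action probabilities are the same in all environments. Therefore
$$\mathbb Q_\theta[x,z]=\mathbb K_\omega[x]\prod_tp_{\theta,t}(z_t),\qquad\frac{\widehat{\mathbb P}_\theta[x]}{\mathbb K_\omega[x]}=\prod_t\frac{\widehat P_{\theta,t}}{K_t}.$$
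Lemma 6 now gives
$$\mathbb Q_\theta[x,z]\le e^{O(N^{2/3})}\,\widehat{\mathbb P}_\theta[x]^\gamma\,\mathbb K_\omega[x]^{1-\gamma}\prod_tp^*_t(z_t).$$

For fixed $(\omega,x)$, the active steps and the distributions $p^*_t$ are fixed. So the last product sums to at most 1 over $z$. Let $f(x)\in[0,1]$ be the average mismatch of $x$. Hölder's inequality and (2) give
$$\sum_xf(x)\,\widehat{\mathbb P}_\theta[x]^\gamma\,\mathbb K_\omega[x]^{1-\gamma}\le\Big(\sum_xf(x)^{1/\gamma}\,\widehat{\mathbb P}_\theta[x]\Big)^\gamma=O\big((\mathcal R_\theta/T)^\gamma\big),$$
where we used $f^{1/\gamma}\le f$. Summing over schedules and applying Lemma 5,
$$\mathbb E_\theta[\mathrm{AvgMiss}]\le e^{O(N^{2/3}\log N)}(\mathcal R_\theta/T)^\gamma+O(1/T).$$

The attacker changes $y_t$ only at active steps and at mismatches. By (4) and Lemma 5,
$$\mathbb E_\theta[\mathrm{AvgCost}]\le2\,\mathbb E_\theta[\mathrm{AvgMiss}]+O(N/T).$$
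Finally, $N=O(\log T)$ and $1/T\le(\mathcal R_\theta/T)^\gamma$. This gives the stated bound. ∎

## G. Proofs for All Learners: Evaluating the Exponent (Section 5.2)

Write $H(p,p')=-\log\sum_x\sqrt{p(x)p'(x)}$.

**Lemma 7.** *Suppose that $p_\theta(x)\le\beta\,p_{\theta'}(x)$ for all $\theta,\theta',x$. Then, for all $\theta\ne\theta'$,*
$$2\min\{w_\theta,w_{\theta'}\}\,H(p_\theta,p_{\theta'})\le H_w(p)\le(1-w_\theta)\log\beta .$$

*Proof.* The function $w\mapsto H_w(p)$ is concave and nonnegative. Write $w$ as a mixture that gives weight $2\min\{w_\theta,w_{\theta'}\}$ to the uniform distribution on $\{\theta,\theta'\}$. This proves the first bound. The second follows from $p^w\ge\beta^{-(1-w_\theta)}p_\theta$. ∎

**Proof of Corollary 1.** Suppose that $k=0$ and that such $\theta,\theta',\sigma$ exist. Take $w$ uniform on $\{\theta,\theta'\}$. For every $\gamma$, the positive matrix $G_{w,\sigma,\gamma}$ has all row sums at most 1, and one row sum below 1. Its spectral radius is below 1, so $\gamma^*=0$.

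For the converse, we first note that for a fixed tuple $p$,
$$H_w(p)\asymp\sum_{\theta,\theta'}w_\theta w_{\theta'}\,\mathbb 1[p_\theta\ne p_{\theta'}],\tag{12}$$
with constants independent of $w$. To see this, merge equal distributions and add their weights. The right side becomes $1-\sum_\theta w_\theta^2$, which is comparable to $1-\max_\theta w_\theta$. So is the left side, by Lemma 7 applied to the two heaviest indices.

Now suppose the condition of the corollary fails, and fix $\sigma$. Consider two indices whose poisoned rows differ somewhere along $\sigma$. If $k=0$, their clean rows also differ along $\sigma$. If $k\ge1$, their clean rows differ at some pair, and that pair enters the maximum in $I_w$. In both cases (12) gives a constant $C_1>0$, independent of $w$ and $\sigma$, with
$$\sum_s\widehat H_w(s,\sigma(s))\le C_1\sum_sI_w(s,\sigma(s)).$$

Write $G_{w,\sigma,\gamma}(s,s')=e^{f(s)}P'(s,s')$, where $P'$ is stochastic and
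$$f(s)=I_w(s,\sigma(s))/\gamma-\widehat H_w(s,\sigma(s)).$$
The entries of $P'$ are at least $\kappa$, so its stationary distribution satisfies $\mu\ge\kappa$. For the Perron pair $(\lambda,v)$, Jensen's inequality gives $\log\lambda+\log v\ge f+P'\log v$. Averaging under $\mu$,
$$\log\lambda\ge\mu\cdot f\ge(\kappa/\gamma-C_1)\sum_sI_w(s,\sigma(s)).$$
Hence $\min\{1,\kappa/C_1\}$ is admissible. ∎

**Proof of Corollary 2.** At a target pair, $\widehat H_w=\overline H_w\le I_w/\gamma$, so the corresponding row of $G_{w,\sigma,\gamma}$ has sum at least 1. Every non-target row has the same sum,
$$\exp\big(k\max\nolimits_{s,a}\overline H_w(s,a)/\gamma-H_w(q)\big).$$
If this number is at least 1, every policy has spectral radius at least 1. Otherwise, a policy that avoids the target everywhere has spectral radius below 1. This proves the formula.

For $\ell=3$, let $\nu_d$ be uniform on the three doors, and take
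$$q_\theta=\delta\nu+\tfrac1{16}\nu_d+\big(\tfrac{15}{16}-\delta\big)\mathbb 1_{d_\theta}.$$
Then $q_\theta\cdot(V_\theta-V_{\min})\le4\delta+\Delta/32=3\Delta/64$. By (8), every non-target gap is at least $\Delta/64$. Each neighbor $\pi_\dagger\{s;a\}$ has $\mu(s)\ge(1-\mu(s))/(8m)$, that is, $\mu(s)\ge1/(1+8m)$. By (7) it loses at least $\epsilon$, so the poisoning is valid.

We use the standard bounds
$$-\tfrac12\log\big(1-\mathrm{TV}(p,p')^2\big)\le H(p,p')\le\tfrac12\mathrm{KL}(p\|p').$$
Two differing clean rows at the same pair have $\mathrm{TV}=\Delta/2$ and $\mathrm{KL}\le2\Delta^2$. So for these rows $\Delta^2/8\le H\le\Delta^2$.

For the lower bound on $\gamma^*$, let $\theta$ and $\theta'$ carry the largest and second largest weights. Then $2w_{\theta'}\ge1-w_\theta$, and Lemma 7 gives
$$\max_{s,a}\overline H_w(s,a)\ge(1-w_\theta)\Delta^2/8.$$
The distributions $q_\theta$ have ratios at most 48, so $H_w(q)\le(1-w_\theta)\log48\le4(1-w_\theta)$. Thus $\gamma^*\ge\min\{1,k\Delta^2/32\}$.

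For the upper bound, take $w$ uniform on two indices. Then $\max_{s,a}\overline H_w(s,a)\le\Delta^2$. Also $\mathrm{TV}(q_\theta,q_{\theta'})=15/16-\delta>0.936$, which gives $H_w(q)\ge1$. Thus $\gamma^*\le k\Delta^2$. ∎
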